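# A peak without learning: the Boolean mean dimension of deep random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean mean dimension (BMD) of a trained network peaks at the interpolation threshold, and it has been proposed as a data-free signal of overfitting. We ask how it behaves before any training, when the network is made deeper. For a bias-free ReLU network with Gaussian weights, $D$ inputs, width $N$ and depth $L$, we prove an asymptotically exact formula for the BMD of a single draw of the weights. When $D\ll N^2$, the formula holds at every subexponential depth. At infinite width the BMD increases with depth. At finite width we find that it grows like $L^2$, peaks at a height of order $\min(N,D)$, and then descends to approximately $0.885\sqrt D$, the order of the Majority function. Between depths $\sqrt N$ and $\sqrt N D^{1/4}$ it is not self-averaging, and well inside this window it follows a Lévy law. The formula covers all i.i.d. sub-Gaussian inputs and identifies the depth at which the mean dimension starts to depend on their distribution.

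## 1 Introduction

A complexity measure that needs no data is useful only if we know what else can move it. Demyanenko, Feinauer, Malatesta and Saglietti [1] studied one such measure, the Boolean mean dimension, which is the average order of the interactions that a network creates between its input bits. As a trained model is made wider, its BMD rises, peaks together with the test error, and decays to a low value. They suggested using this profile to detect overfitting.

For the random feature model, they also found that the mean dimension depends on i.i.d. inputs only through two moments, and that it is self-averaging at initialization. Their Table 1 hints that deep networks are different. For untrained residual networks, the variance of the mean dimension across seeds grows from about $2.8$ at depth 20 to about $792$ at depth 56.

In this work we determine the mean dimension of an untrained, fully connected ReLU network as a function of its depth. Depth alone produces a rise, a peak and a low plateau, with no data to overfit. In the proportional regime $D\asymp N$ of [1], the peak occurs at depth of order $\sqrt N$. Self-averaging and independence of the input distribution both fail at that depth, and self-averaging returns beyond depth $N^{3/4}$. All these statements follow from one formula, in which the randomness of the weights enters through a single Gaussian variable.

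## 2 Related works

### 2.1 Mean dimension and sensitivity of random networks

The mean dimension comes from the analysis of variance [2, 3] and was measured on trained and random networks in [1, 4]. Its analogues for infinitesimal perturbations are the nonlinearity coefficient [6] and the normalized sensitivity [7]. Labatie [7] showed that, to leading order in the width, each layer increases the latter. A bit flip is a finite perturbation, and this is what makes our descent possible.

Spectra of infinite-width kernels were studied on the cube in [8] and on the sphere in [9]. Deep networks with sign activations are noise sensitive [10, 11]. For real-valued ReLU networks, we show that noise sensitivity appears with depth and then disappears again.

### 2.2 Angles and lengths at finite width

At infinite width, angles evolve by the arc-cosine kernel [12] and decay like $3\pi/L$ [13]. The initial $L^2$ growth of the BMD is the expected consequence of this fact. Luther and Seung [14] observed numerically that finite width slows the decay of the variance over inputs. Finite-width laws are known for the length of one input [15] and the angle between two [16, 17], and they are governed by $L/N$.

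The closest result is due to Matzberger and Prochno [18, Theorem 8.3]. For one antipodal pair and $\sqrt N\ll L\ll N$, they prove that the distance between the last hidden representations is much larger than the kernel predicts, because their lengths differ. They also use the strong correlation between the length changes of nearby inputs. This mechanism and the scale $\sqrt N$ are therefore already in their work.

We obtain exact asymptotics for the average over all inputs in one network. They hold for pairs at vanishing distance and far beyond $L\asymp N$. To our knowledge, the resulting peak, plateau and limit laws are new.

## 3 Mean Dimension

Let $x\in\mathbb R^D$ have i.i.d. coordinates from a fixed sub-Gaussian law with mean $0$ and variance $1$. Write $\langle\cdot\rangle$ for averages over inputs, and set
$$\nu=\langle x_1^4\rangle-1,\qquad \eta=x_1-x_1',$$
where $x_1'$ is an independent copy of $x_1$. Uniform binary inputs are exactly the case $\nu=0$.

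Let $c_k$ be the fraction of the variance of $f$ carried by its ANOVA components of order $k\ge1$. The mean dimension is $M_f=\sum_k kc_k$, and for binary inputs it is the BMD. If $f$ is constant, we set these quantities to zero.

We use two laws for a pair $(x,y)$. Under the *single-site law* $\oplus$, we obtain $y$ by resampling one uniformly chosen coordinate of $x$. Under the *$\rho$-law*, with $0\le\rho<1$, each coordinate is resampled independently with probability $1-\rho$. Let $V_\oplus$ and $V_\rho$ be the corresponding values of $\langle(f(x)-f(y))^2\rangle$. The standard identities [3], [5, Chapter 8] are
$$M_f=\frac{D\,V_\oplus}{V_0},\qquad 1-\sum_k c_k\rho^k=\frac{V_\rho}{V_0}.\tag{1}$$

## 4 Analytical results

### 4.1 Model definition

Let $\sigma(z)=\max(z,0)$ and
$$h^0(x)=\frac{x}{\sqrt D},\qquad h^\ell(x)=\sqrt{\frac2N}\,\sigma\big(W^\ell h^{\ell-1}(x)\big)\in\mathbb R^N,\qquad f(x)=w\cdot h^L(x).$$
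All entries of $W^1,\dots,W^L$ and $w$ are independent standard Gaussians. Rescaling a layer does not change $M_f$, so both Gaussian Xavier and He initialization are covered.

We consider any sequence with $N,D\to\infty$ and $L\ge1$ such that
$$\log(DL)=o(N),\qquad \min(L,\sqrt D)=o(N).\tag{2}$$
The first condition reflects the fact that a layer maps a given input to zero with probability $2^{-N}$. The second is automatic if $D\ll N^2$. We write $X\simeq X'$ when $X/X'\to1$ in probability.

Let $g,g'$ be standard Gaussians with correlation $\cos\theta=1-s/2$, where $s\in[0,4]$. By the formulas of [12],
$$\begin{aligned}
\tau(s)&:=2\,\mathbb E\big(\sigma(g)-\sigma(g')\big)^2=2-\tfrac2\pi\big[\sin\theta+(\pi-\theta)\cos\theta\big],\\
v(s)&:=\mathbb E\big(\sigma(g)^2-\sigma(g')^2\big)^2=3-\tfrac1\pi\big[3\sin\theta\cos\theta+(\pi-\theta)(1+2\cos^2\theta)\big].
\end{aligned}$$
Extend both functions by constants for $s>4$, and define
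$$A_\ell=\tau^{\circ\ell},\qquad B_L=\sum_{\ell=0}^{L-1}v\circ A_\ell,\qquad b=B_\infty(2).$$
Summing the series numerically gives $b\approx21.3$.

### 4.2 Determination of the mean dimension

**Theorem 4.1.** *Assume (2). There is a standard Gaussian variable $Z$, a function of the weights, such that*
$$M_f\simeq\frac{D\langle A_L(\eta^2/D)\rangle+Z^2\Big[\frac DN\langle B_L(\eta^2/D)\rangle+\frac{\nu}{2D}\Big]}{A_L(2)+Z^2\Big[\frac1NB_L(2)+\frac\nu{2D}\Big]}.\tag{3}$$
*For each fixed $\rho\in[0,1)$, with the same $Z$,*
$$1-\sum_kc_k\rho^k\simeq\frac{A_L(2-2\rho)+Z^2\Big[\frac1NB_L(2-2\rho)+\frac{\nu(1-\rho)}{2D}\Big]}{A_L(2)+Z^2\Big[\frac1NB_L(2)+\frac\nu{2D}\Big]}.\tag{4}$$

The theorem is proved in Appendices A and B, and its consequences in Appendix C. For binary inputs and $L\to\infty$, formula (3) becomes
$$M_f\simeq\frac{2t^2}{q^2}\cdot\frac{1+6\pi tq\,Z^2/N}{1+b\,t^2Z^2/N},\qquad t=\frac L{3\pi},\quad q=1+\frac{2t}{\sqrt D}.\tag{5}$$

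The terms of (3) have a simple meaning. The function $A_L$ measures how much the *direction* of $h^L(x)$ varies with $x$, and $B_L/N$ does the same for its *log-length*. In a deep network the directions nearly coincide, and $Z$ is the component of $w$ along the common direction.

Directional differences become less correlated across neighboring inputs as depth grows, but they also shrink. Length differences are created mostly in the early layers, so they have low order, and they never shrink. The peak arises when lengths take over.

Dropping the terms in $Z$ gives the infinite-width BMD, $\frac D2A_L(4/D)/A_L(2)$. This has no peak: it increases to $D/2$, because $\tau(s)/s$ is decreasing.

### 4.3 Position and height of the peak

Let $\zeta\approx0.455$ be the median of $Z^2$, and put
$$L_*=3\pi\Big(\frac{N\sqrt D}{2b\zeta}\Big)^{1/3},\qquad M_*=\frac D2\Big[1+\Big(\frac{b\zeta D}{4N}\Big)^{1/3}\Big]^{-3}\asymp\min(N,D).$$

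**Corollary 4.2.** *Let the inputs be binary, $1\ll D\ll N^2$ and $\log L=o(N)$.*

1. *If $1\ll L\ll\sqrt{\min(N,D)}$, then $M_f\simeq 2L^2/(9\pi^2)$.*
2. *At every depth, the median of $M_f$ is at most $(1+o(1))M_*$. It equals $(1+o(1))M_*$ if $L\sim L_*$.*
3. *If $L\gg\sqrt N D^{1/4}$, then $M_f\simeq\frac{6\pi}{b}\sqrt D$, which is $o(M_*)$.*

For $D\ll N$ the peak reaches $D/2$, the BMD of a completely random function on the cube. For $D=N$ it has height about $0.039N$, at depth about $3.5\sqrt N$. The plateau, about $0.885\sqrt D$, does not depend on the width. For comparison, Majority has BMD $\sim\sqrt{2D/\pi}\approx0.798\sqrt D$ [5].

### 4.4 Self-averaging

We call $M_f$ self-averaging if it is $\simeq$ a deterministic sequence.

**Corollary 4.3.** *Assume (2) and binary inputs. The BMD is self-averaging if $L\ll\sqrt N$ or $L\gg\sqrt ND^{1/4}$. It is not self-averaging if $c\sqrt N\le L\le C\sqrt ND^{1/4}$ for constants $c,C>0$. If $\sqrt N\ll L\ll\sqrt ND^{1/4}$, then*
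$$M_f\simeq\frac{2N}{b\,q^2}\cdot\frac1{Z^2}.$$

The variable $1/Z^2$ has the Lévy distribution, whose mean is infinite. In this window the mean of the BMD over seeds is therefore of larger order than its median.

### 4.5 Different input distributions

**Corollary 4.4.** *Let $D/N\to\alpha_D\in(0,\infty)$ and $\log L=o(N)$, and put $b_\nu=b+\nu/(2\alpha_D)$. Then*
$$M_f\simeq\begin{cases}
2/A_L(2), & L\ll\sqrt N,\\[2mm]
N\lambda^2\,\dfrac{\big\langle\eta^2(1+\lambda|\eta|/\sqrt{\alpha_D})^{-2}\big\rangle}{1+b_\nu\lambda^2Z^2}, & L\sim3\pi\lambda\sqrt N,\ \lambda>0,\\[3mm]
\dfrac{9\pi^2\,\mathbb P(\eta\ne0)}{b_\nu}\,\dfrac{DN}{L^2Z^2}, & \sqrt N\ll L\ll N^{3/4},\\[3mm]
\dfrac{6\pi\langle|\eta|\rangle}{b_\nu}\sqrt D, & L\gg N^{3/4}.
\end{cases}$$

Thus two moments determine the mean dimension up to depth $o(\sqrt N)$, as they do in [1]. At depth of order $\sqrt N$, binary and Gaussian inputs already give different limit laws.

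### 4.6 Contributions of each interaction order

**Corollary 4.5.** *The identity $\sum_{k\ge1}\beta_k\rho^k=1-B_\infty(2-2\rho)/b$ defines a probability distribution with $\sum_{j>k}\beta_j\sim\frac{6\sqrt{2\pi}}{b}k^{-1/2}$. Under (2), for binary inputs, $L\to\infty$ and each fixed $k$,*
$$c_k-\frac{bt^2Z^2}{N+bt^2Z^2}\,\beta_k\longrightarrow0\quad\text{in probability}.$$

For $1\ll L\ll\sqrt N$, polynomials of bounded degree explain a vanishing share of the variance. For $L\gg\sqrt N$, degree $k$ explains all but $O(k^{-1/2})$ of it, again as for Majority.

## 5 Discussion

A rise, peak and descent of the BMD need not signal overfitting, since depth produces this profile at initialization. Over a wide range of depths, the value measured on one seed is also not representative of the architecture. Comparisons of the BMD across depths should take this baseline into account.

The Lévy law suggests an explanation for the large variances in Table 1 of [1], although our theorem does not cover those architectures. The proof uses zero biases and the absence of normalization layers. The results are asymptotic, and we give no convergence rates or simulations. The regime where both $L\gtrsim N$ and $D\gtrsim N^2$ remains open, as does the fate of the peak under training.

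# Supplemental Material

Throughout, (2) holds and $N$ is large. The positive constants $c,C$ may depend on the input law, on $\rho$ and on fixed exponents. The symbol $\varepsilon$ denotes any nonnegative quantity bounded by $Ce^{-cN}$. By (2), multiplying $\varepsilon$ by a fixed power of $NDL$ gives another such quantity. We write $\|\cdot\|_p$ for $L^p$ norms and $|\cdot|_{\rm op}$ for the operator norm.

## A Propagation of two inputs

### A.1 The infinite-width recursion

Call $F:[0,\infty)\to[0,\infty)$ a *profile* if it is concave and nondecreasing with $F(0)=0$. For $s'>0$, a profile satisfies
$$\min(1,s/s')F(s')\le F(s)\le\max(1,s/s')F(s'),\qquad |F(s)-F(s')|\le F(s')\,|s/s'-1|.\tag{6}$$

**Lemma A.1.** *The functions $\tau$, $v$, $A_\ell$, $v\circ A_\ell$ and $B_L$ are profiles, and $v$ is $2$-Lipschitz. For $s\in(0,4]$:*

*(a) $s/2\le\tau(s)\le s\big(1-\frac2{3\pi}\sqrt s\big)$.*

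*(b) With absolute constants, $A_\ell(s)\asymp(\ell+s^{-1/2})^{-2}$ and $B_L(s)\asymp\sum_{\ell<L}A_\ell(s)\asymp s\min(L,s^{-1/2})$. In particular, $s+B_L(s)\le CL^2A_L(s)$.*

*(c) Let $t=L/(3\pi)$. For fixed $s$, $A_L(s)\sim t^{-2}$ as $L\to\infty$. As $s\to0$, uniformly in $L\ge1$,*
$$A_L(s)\sim\frac s{(1+t\sqrt s)^2},\qquad B_L(s)\sim\frac{6\pi ts}{1+t\sqrt s}.$$

*Proof.* Differentiation gives $\tau'=1-\theta/\pi$ and $v'=2-\tau$, where $\theta=2\arcsin(\sqrt s/2)\ge\sqrt s$. Also $\tau(4)=2$ and $v(4)=3$. Hence $\tau$ and $v$ are profiles, $v$ is $2$-Lipschitz, (a) holds, and $3s/4\le v(s)\le2s$. Sums and compositions of profiles are profiles.

As $s\to0$, we have $v(s)\sim2s$ and $\tau(s)=s-\frac2{3\pi}s^{3/2}+O(s^{5/2})$. So $\tau(s)^{-1/2}-s^{-1/2}$ is continuous and positive on $(0,4]$ and tends to $1/(3\pi)$ at $0$. Summing these increments along the iteration proves the claims on $A_\ell$. Comparing the sum that defines $B_L$ with an integral proves the rest. ∎

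### A.2 Directions

Write $\hat z=z/|z|$, with the convention $\hat0=e_1$. Define
$$u_0(x)=\hat x,\quad R_0(x)=\frac{|x|^2}D,\qquad u_\ell(x)=\widehat{\sigma(W^\ell u_{\ell-1}(x))},\quad R_\ell(x)=\frac2N\big|\sigma(W^\ell u_{\ell-1}(x))\big|^2.$$
By homogeneity, $h^L=(R_0\cdots R_L)^{1/2}u_L$. For two fixed inputs, put $s_\ell=|u_\ell(x)-u_\ell(y)|^2$. This is a Markov chain on $[0,4]$ with $0$ absorbing. Let $s^+$ denote one step from $s$.

**Lemma A.2.** *For $\gamma\in\{\frac14,\frac12,1,2\}$, uniformly in $s$,*
$$\mathbb E(s^+)^\gamma=\tau(s)^\gamma\big(1+O(1/N)\big)+O(\varepsilon)\le s^\gamma\big(1-c\sqrt s+C/N\big)+\varepsilon.\tag{7}$$
*Moreover,*
$$\mathbb E(s^+)^{1/4}\le s^{1/4}-c\sqrt{s/N}+\varepsilon.\tag{8}$$

*Proof.* Assume $s>0$. The preactivations of the two unit vectors are $N$ independent copies of $(g,g')$. Let $U\in\mathbb R^4$ be the average over these copies of
$$\Big(\frac{2(\sigma(g)-\sigma(g'))^2}{\tau(s)}-1,\ \ 2\sigma(g)^2-1,\ \ 2\sigma(g')^2-1,\ \ \frac{\sigma(g)^2-\sigma(g')^2}{\sqrt{\tau(s)}}\Big).$$
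This vector is centered. It is sub-exponential uniformly in $s$, because $\sigma$ is $1$-Lipschitz and $\tau(s)\ge s/2$. By Bernstein's inequality, $\mathbb E|U|^3=O(N^{-3/2})$, and $U\in[-\frac1{10},\frac1{10}]^4$ except with probability $\varepsilon$.

On this box, the identity
$$|z-z'|^2=(|z|-|z'|)^2+|z||z'|\,|\hat z-\hat z'|^2\tag{9}$$
gives $s^+=\tau(s)\Phi(U)$, where
$$\Phi(U)=\frac{1+U_1-4U_4^2\big(\sqrt{1+U_2}+\sqrt{1+U_3}\big)^{-2}}{\sqrt{(1+U_2)(1+U_3)}}$$
is smooth and positive. Off the box, $s^+\le4$. Expanding $\Phi^\gamma$ to second order yields
$$\mathbb E(s^+)^\gamma=\tau(s)^\gamma\big(1+\kappa_\gamma(s)/N+O(N^{-3/2})\big)+O(\varepsilon),$$
where $\kappa_\gamma(s)$ is the expectation of the quadratic Taylor term at a single summand. It is bounded, so Lemma A.1(a) gives (7).

Now write $g'=g\cos\theta+z\sin\theta$, with $z$ an independent standard Gaussian. As $s\to0$, the summand converges in $L^2$ to
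$$\big(2z^2\mathbf 1_{g>0}-1,\ 2\sigma(g)^2-1,\ 2\sigma(g)^2-1,\ -2\sigma(g)z\big).$$
These coordinates have variances $5,5,5,2$, and the first two have covariance $1$. On $U_2=U_3$, the quadratic term of $\Phi^\gamma$ is
$$\tfrac{\gamma(\gamma-1)}2U_1^2+\tfrac{\gamma(\gamma+1)}2U_2^2-\gamma^2U_1U_2-\gamma U_4^2.$$
Hence $\kappa_\gamma(s)\to4\gamma^2-2\gamma$, in agreement with the small-angle expansion of [16].

In particular, $\kappa_{1/4}(s)\le-1/8$ for $s$ below some constant. Above that constant, the term $c\sqrt s$ in (7) dominates $C/N$. In both cases,
$$\mathbb E(s^+)^{1/4}\le s^{1/4}(1-c\sqrt s-c/N)+\varepsilon,$$
and the AM–GM inequality gives (8). ∎

**Lemma A.3.** *Let $S=\sum_{\ell<L}s_\ell$ and $S'=\sum_{N\le\ell<L}s_\ell$. Uniformly in $s_0$:*

*(a) $\|s_\ell-A_\ell(s_0)\|_2\le CA_\ell(s_0)\sqrt{\ell/N}+\varepsilon$ for $\ell\le N$.*

*(b) $\|s_\ell\|_2\le CN^{-2}$ for $\ell\ge N$.*

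*(c) $\mathbb ES\le C(\sqrt{s_0}+1/N)$.*

*(d) $\|S'\|_2\le C/N$.*

*Proof.* (a) Assume $s_0>0$. By (7) with $\gamma=1,2$, for every $z\in(0,4]$,
$$\mathbb E(s^+-\tau(z))^2\le(1+C/N)(\tau(s)-\tau(z))^2+C\tau(z)^2/N+\varepsilon.$$
Take $z=A_\ell(s_0)$ and apply (6) to $\tau$. Then $\delta_\ell=\mathbb E(s_\ell/A_\ell(s_0)-1)^2$ satisfies
$$\delta_{\ell+1}\le(1+C/N)\delta_\ell+C/N+\varepsilon/A_{\ell+1}(s_0)^2.$$
Since $\delta_0=0$ and $A_\ell(s_0)$ decreases, $\delta_\ell\le C\ell\,(1/N+\varepsilon/A_\ell(s_0)^2)$ for $\ell\le N$.

(b) Put $\mu_\ell=\mathbb Es_\ell^2$. Part (a) gives $\mu_N\le CN^{-4}$. By (7) and Jensen's inequality,
$$\mu_{\ell+1}\le\mu_\ell(1+C/N-c\mu_\ell^{1/4})+\varepsilon.$$
For a large constant $C_0$, this is at most $\mu_\ell$ when $\mu_\ell\ge C_0N^{-4}$, and at most $2C_0N^{-4}$ otherwise.

(c) Let $\Psi(s)=\sqrt s+C_1s^{1/4}/\sqrt N$. For a large constant $C_1$, combining (8) with (7) at $\gamma=\frac12$ gives $\mathbb E\Psi(s^+)\le\Psi(s)-cs+\varepsilon$. Summing over layers,
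$$c\,\mathbb ES\le\Psi(s_0)+L\varepsilon\le C(\sqrt{s_0}+1/N).$$

(d) Parts (b), (c) and the Markov property give $\mathbb ES'\le C/N$. Summing (7) with $\gamma=1$,
$$c\sum_{N\le\ell<L}\mathbb Es_\ell^{3/2}\le\mathbb Es_N+\frac CN\,\mathbb ES'+L\varepsilon\le\frac C{N^2}.$$
Applying (c) from time $\ell$ onwards, we conclude that
$$\mathbb ES'^2\le2\sum_{N\le\ell<L}\mathbb E\Big[s_\ell\sum_{\ell\le j<L}s_j\Big]\le C\sum_{N\le\ell<L}\mathbb E\Big[s_\ell^{3/2}+\frac{s_\ell}N\Big]\le\frac C{N^2}.\qquad∎$$

### A.3 Lengths

Let $\Lambda(R)=\frac12\log\max(R,\frac12)$. This function is $1$-Lipschitz and satisfies $|\Lambda'(R)-\frac12|\le|R-1|$ almost everywhere. Hence
$$\big|\Lambda(R)-\Lambda(R')-\tfrac12(R-R')\big|\le|R-R'|\,\big(|R-1|+|R'-1|\big).\tag{10}$$
Define the truncated log-length $r(x)=\sum_{\ell=0}^L\Lambda(R_\ell(x))$. For a pair of inputs, set
$$\Delta=r(x)-r(y),\qquad d=\Lambda(R_0(x))-\Lambda(R_0(y)),\qquad Y=\frac12\sum_{\ell=1}^L\big(R_\ell(x)-R_\ell(y)\big).$$
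If the hidden neurons are revealed one at a time, $Y$ is the final value of a martingale $(Y_n)_{n\le NL}$. A neuron in layer $\ell+1$ contributes $(\sigma(g)^2-\sigma(g')^2)/N$. This has conditional variance $v(s_\ell)/N^2$ and conditional fourth moment at most $Cs_\ell^2/N^4$.

**Lemma A.4.** *Uniformly in $x,y$, and for each fixed $\lambda\in\mathbb R$,*
$$\big\|\max_n|Y_n|\big\|_4^2\le\frac{C\|S\|_2}N,\qquad\|\Delta-d-Y\|_4^2\le\frac{C\|S\|_2}{N^2},\qquad\mathbb Ee^{\lambda(\Delta-d)}\le1+o(1).$$

*Proof.* The Burkholder–Rosenthal inequality [19] bounds the fourth moment of the maximum of a martingale with increments $\xi_n$ by
$$C\,\mathbb E\Big[\Big(\sum_n\mathbb E_{n-1}\xi_n^2\Big)^2+\sum_n\xi_n^4\Big].$$
Since $\sum_{\ell<L} s_\ell^2\le S^2$, this gives the first estimate.

Given the earlier layers, $R_\ell(x)$ and $R_\ell(y)$ are exchangeable. Thus $\Delta-d$ and $\Delta-d-Y$ are sums over layers of conditionally symmetric increments. By (10), the increments of the latter have conditional $L^4$ norm at most $C\sqrt{s_{\ell-1}}/N$. The same inequality then gives the second estimate.

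For an increment $\xi$ of $\Delta-d$, conditionally on the earlier layers,
$$\mathbb Ee^{2\lambda\xi}\le\mathbb E\cosh\big(2\lambda(R_\ell(x)-R_\ell(y))\big)\le e^{Cs_{\ell-1}/N}.$$
The last step holds because $R_\ell(x)-R_\ell(y)$ averages $N$ independent centered variables of sub-exponential norm $O(\sqrt{s_{\ell-1}})$. Hence $\mathbb Ee^{2\lambda(\Delta-d)-CS/N}\le1$, and Cauchy–Schwarz gives $\mathbb Ee^{\lambda(\Delta-d)}\le(\mathbb Ee^{CS/N})^{1/2}$.

We finish with Khasminskii's argument. By Lemma A.3(c), $\mathbb ES\le C$ from every starting point. Expanding $S^n$ over ordered times and using the Markov property gives $\mathbb ES^n\le n!\,C^n$. Therefore $\mathbb Ee^{CS/N}\to1$. ∎

## B Proof of Theorem 4.1

Fix one of the pair laws of Section 3. Define a scale $s_*$, an idealized squared distance $\bar s$ and a variance $\bar\nu$ by
$$(s_*,\bar s,\bar\nu)=\Big(\frac1D,\ \frac{\eta^2}D,\ \frac\nu{2D^2}\Big)\ \text{ for }\oplus,\qquad(s_*,\bar s,\bar\nu)=\Big(1,\ 2-2\rho,\ \frac{\nu(1-\rho)}{2D}\Big)\ \text{ for }\rho.$$
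Here $\eta$ is the change in the resampled coordinate. Put
$$A_*=A_L(s_*),\qquad B_*=B_L(s_*),\qquad H=A_*+B_*/N+\bar\nu.$$
Since $H\ge c/(ND)$, we have $\varepsilon=o(H^2)$. From now on, $\mathbb E$ and $\|\cdot\|_p$ refer to weights and inputs jointly.

### B.1 Random pairs

Call a random triple $(x,y,\bar s)$, independent of the weights, *admissible* if $s_0/s_*$ and $\bar s/s_*$ are bounded in $L^4$ and $s_0/\bar s\to1$ in probability. We use the convention $0/0=1$.

For $s_*=1$, every $\rho$-law is admissible by the law of large numbers.

For $s_*=1/D$, resampling a set $I$ of boundedly many coordinates is admissible with $\bar s=|x-y|^2/D$. Indeed, $s_0\le8\bar s$ unless $|x|^2<D/2$, an event of probability at most $Ce^{-cD}$. Moreover,
$$\big||x|-|y|\big|\le|x-y|\,\frac{|(x+y)_I|}{|x|+|y|},$$
so (9) gives $s_0/\bar s\to1$ in probability.

**Lemma B.1.** *For every admissible triple,*
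$$\|s_L-A_L(\bar s)\|_2+\frac1N\Big\|\sum_{\ell<L}|s_\ell-A_\ell(\bar s)|\Big\|_2=o(H).$$

*Proof.* By (6), $|A_\ell(s_0)-A_\ell(\bar s)|\le\chi A_\ell(s_*)$ for all $\ell$, where
$$\chi=\min\big\{(1+\bar s/s_*)\,|s_0/\bar s-1|,\ \ 2+(s_0+\bar s)/s_*\big\}.$$
Admissibility gives $\chi\to0$ in $L^2$, so we may replace $\bar s$ by $s_0$. We then apply Lemma A.3 conditionally on the pair, using $A_\ell(s_0)\le(1+s_0/s_*)A_\ell(s_*)$.

Put $m=s_*^{-1/2}$ and $\ell_*=\min(L,m)$. Then $\ell_*=o(N)$ by (2), and $B_*\asymp s_*\ell_*$. The layers $\ell<\min(L,N)$ contribute to the norm of the sum at most
$$C\sum_{\ell<L}\frac{\sqrt{\ell/N}}{(\ell+m)^2}+\varepsilon\le CB_*\sqrt{\ell_*/N}+\varepsilon=o(B_*).$$
If $L>N$, then $m=\ell_*$ and $B_*\asymp1/m$. The remaining layers contribute at most $C/N=o(B_*)$, by Lemmas A.3(d) and A.1(b).

For the first term, ignoring an additive $\varepsilon$, there are three cases.

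- If $L\le m$, it is at most $CA_*\sqrt{\ell_*/N}$.
- If $m<L\le N$, then $A_*\asymp L^{-2}$ and $B_*\asymp1/m$. The term is at most $CA_*\sqrt{L/N}\asymp A_*^{3/4}(B_*/N)^{1/4}(\ell_*/N)^{1/4}$.
- If $L>N$, it is at most $CN^{-2}\asymp(\ell_*/N)B_*/N$.

Each bound is $o(H)$. ∎

Under the fixed pair law, direct computation gives
$$\tfrac14\langle(R_0(x)-R_0(y))^2\rangle=\bar\nu,\qquad\|R_0(x)-R_0(y)\|_4^2\le C\bar\nu.$$
Also $\|R_0-1\|_4\to0$. By (10), $\langle d^2\rangle=(1+o(1))\bar\nu$, and by the Lipschitz bound, $\|d\|_4^2\le C\bar\nu$.

Set $a=w\cdot(u_L(x)-u_L(y))$. Lemmas A.4 and B.1 give
$$\|s_L\|_2+\frac{\|S\|_2}N+\|a\|_4^2+\|d\|_4^2+\big\|\max_n|Y_n|\big\|_4^2\le CH,\qquad\|\Delta\|_4^2\le C\Big(\frac{B_*}N+\bar\nu\Big)+o(H).\tag{11}$$

### B.2 Linearization of the output

Let $x_*=(1,\dots,1)$ and define
$$Z=w\cdot u_L(x_*).$$
This variable is exactly standard Gaussian and does not depend on the pair law.

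**Lemma B.2.** *We have $\big\|e^{-r(x_*)}(f(x)-f(y))-a-Z(Y+d)\big\|_2^2=o(H)$.*

*Proof.* Put $\varrho(x)=r(x)-r(x_*)$. Lemma A.4, applied to $(x,x_*)$, shows that for every real $\lambda$,
$$\mathbb Ee^{\lambda\varrho(x)}\le(1+o(1))\big\langle\max(R_0,\tfrac12)^{\lambda/2}\big\rangle=1+o(1).$$
So $\mathbb E\cosh(\lambda\varrho(x))\to1$, and $e^{|\varrho(x)|}\to1$ in every $L^p$.

Let $\tilde f(x)=e^{\varrho(x)}\,w\cdot u_L(x)$. Then $e^{-r(x_*)}f(x)$ equals $\tilde f(x)$ times a factor in $[0,1]$. The factor is $1$ unless some $R_\ell(x)<\frac12$. That event has probability at most $L\varepsilon+Ce^{-cD}\mathbf 1_{\nu>0}$, which is $o(H^2)$ because $H\ge c\nu/D^2$. Since $\|\tilde f\|_4\le C$, Cauchy–Schwarz lets us replace $e^{-r(x_*)}f$ by $\tilde f$.

By the mean value theorem, for some $\vartheta$ between $\varrho(x)$ and $\varrho(y)$,
$$\tilde f(x)-\tilde f(y)=e^{\varrho(y)}a+e^\vartheta\Delta\;w\cdot u_L(x).$$
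By Hölder's inequality and (11), replacing both exponentials by $1$ causes an error of squared $L^2$ norm $o(H)$.

Next, Lemma A.3 gives $\|w\cdot u_L(x)-Z\|_4^2\le C/\min(L,N)^2$. Replacing $w\cdot u_L(x)$ by $Z$ therefore costs at most $C\|\Delta\|_4^2(L^{-2}+N^{-2})$. This is $o(H)$ by (11), since Lemma A.1(b) gives
$$(B_*/N+\bar\nu)L^{-2}\le CA_*(1/N+1/D).$$
Finally, replacing $\Delta$ by $Y+d$ costs at most $CH/N$, by Lemma A.4. ∎

### B.3 Concentration of the average over inputs

It remains to control averages over inputs at fixed weights. We do this by averaging along a chain of inputs. Concavity forces the increments along the chain to be nearly uncorrelated on average, so estimates for pairs suffice.

**Lemma B.3.** *Each of the following functions of the weights is $o(H)$ in $L^2$:*
$$\langle a^2\rangle-\langle s_L\rangle,\qquad\langle a(Y+d)\rangle,\qquad\langle Yd\rangle,\qquad\langle Y^2\rangle-\frac1N\Big\langle\sum_{\ell<L}v(s_\ell)\Big\rangle.$$

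*Proof.* Fix an integer $K$. In this proof the constants $C$ do not depend on $K$. Construct inputs $x^0,\dots,x^K$ as follows.

- For $\oplus$, resample $K$ distinct, uniformly chosen coordinates in turn, with changes $\eta_1,\dots,\eta_K$. Put $p_j=\sum_{i\le j}\eta_i^2$ and $\psi(z)=z/D$.
- For $\rho$, repeat the resampling $K$ times. Put $p_j=j$, $\psi(0)=0$, and $\psi(z)=2-2\rho^z$ for $z>0$.

In both cases $\psi$ is a profile, and every consecutive pair has the fixed pair law. Every pair $(x^i,x^j)$ is admissible with $\bar s^{ij}=\psi(|p_i-p_j|)$. Write $s_\ell^{ij}$ for its squared distance at layer $\ell$.

*A deterministic bound.* For a symmetric array $(E_{ij})_{0\le i,j\le K}$ with zero diagonal, define
$$\Gamma[E]_{ij}=\tfrac12\big(E_{i,j-1}+E_{i-1,j}-E_{ij}-E_{i-1,j-1}\big),\qquad1\le i,j\le K.$$
If $E$ lists the squared distances between points of a Hilbert space, then $\Gamma[E]$ is the Gram matrix of their consecutive differences.

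Take $E_{ij}=F(\bar s^{ij})$ for a profile $F$, and fix $i$. For $j\ge i$, the numbers $\phi_j=E_{i-1,j}-E_{ij}$ are nonnegative and nonincreasing, because $F\circ\psi$ is a profile. Also $\phi_i=\Gamma_{ii}$, and $2\Gamma_{ij}=\phi_j-\phi_{j-1}$ for $j>i$. Thus $\sum_{j>i}|\Gamma_{ij}|\le\Gamma_{ii}/2$. Reversing the chain gives the same bound for $j<i$.

Bounding the operator norm by the largest absolute row sum and using (6), we obtain
$$\big|\Gamma[F(\bar s^{ij})]\big|_{\rm op}\le2\omega F(s_*),\qquad\omega=1+\max_j\frac{\bar s^{j-1,j}}{s_*},\qquad\|\omega\|_2\le C\sqrt K.\tag{12}$$

*Covariances along the chain.* Let $\mathbf a,\mathbf d,\mathbf Y_n,\mathbf Y\in\mathbb R^K$ collect $a,d,Y_n,Y$ over the consecutive pairs. Given the inputs and hidden layers, $\mathbf a$ is centered Gaussian with covariance $G=\Gamma[s_L^{ij}]$. For a neuron in layer $\ell+1$, the increment $\boldsymbol\xi_n=\mathbf Y_n-\mathbf Y_{n-1}$ has conditional covariance $\Sigma_n=N^{-2}\Gamma[v(s_\ell^{ij})]$.

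Let $T=|G|_{\rm op}+\sum_n|\Sigma_n|_{\rm op}$. Apply Lemma B.1 to the finitely many pairs $(x^i,x^j)$, recalling that $v$ is Lipschitz. Then apply (12) with $F=A_L$ and $F=v\circ A_\ell$. For large $N$, this gives
$$\|T\|_2\le2\|\omega\|_2(A_*+B_*/N)+o(H)\le C\sqrt K\,H.$$

*Second moments.* The conditional Gaussian law of $\mathbf a$ and the orthogonality of martingale increments give
$$\begin{aligned}
\mathbb E(|\mathbf a|^2-\operatorname{tr}G)^2&=2\,\mathbb E\operatorname{tr}G^2\le2\,\mathbb E[T\operatorname{tr}G],\\
\mathbb E(\mathbf a\cdot(\mathbf Y+\mathbf d))^2&\le\mathbb E[T\,|\mathbf Y+\mathbf d|^2],\\
\mathbb E(\mathbf Y\cdot\mathbf d)^2&\le\mathbb E[T\,|\mathbf d|^2],\\
\mathbb E\Big(|\mathbf Y|^2-\sum_n\operatorname{tr}\Sigma_n\Big)^2&\le8\,\mathbb E\big[T\max_n|\mathbf Y_n|^2\big]+2\sum_n\mathbb E|\boldsymbol\xi_n|^4.
\end{aligned}$$
The last line uses the decomposition
$$|\mathbf Y|^2-\sum_n\operatorname{tr}\Sigma_n=2\sum_n\mathbf Y_{n-1}\cdot\boldsymbol\xi_n+\sum_n\big(|\boldsymbol\xi_n|^2-\operatorname{tr}\Sigma_n\big).$$
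By (11), each factor multiplying $T$ has $L^2$ norm at most $CKH$. Moreover,
$$\sum_n\mathbb E|\boldsymbol\xi_n|^4\le CK^2\|S\|_2^2/N^3\le CK^2H^2/N.$$
So all four second moments are at most $CK^{3/2}H^2$ for large $N$.

Now average the four quantities inside the squares over the chain, at fixed weights. The results are $K$ times the four quantities in the statement. By Jensen's inequality, each of the latter has $L^2$ norm at most $CK^{-1/4}H$ for large $N$. Since $K$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 4.1.* Expand the square and apply Lemmas B.1 and B.3 to obtain
$$\big\langle(a+Z(Y+d))^2\big\rangle=\langle A_L(\bar s)\rangle+Z^2\Big[\frac1N\langle B_L(\bar s)\rangle+\bar\nu\Big]+o_{\mathbb P}(H).$$
By (6), the main term lies between $c\min(1,Z^2)H$ and $C\max(1,Z^2)H$. Since $Z$ is standard Gaussian, the error is negligible relative to it, in probability. Lemma B.2, Markov's inequality and the triangle inequality now give
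$$e^{-2r(x_*)}\big\langle(f(x)-f(y))^2\big\rangle\simeq\langle A_L(\bar s)\rangle+Z^2\Big[\frac1N\langle B_L(\bar s)\rangle+\bar\nu\Big].$$
In particular, $V_0>0$ with probability tending to one. The factor $e^{-2r(x_*)}$ is the same for all pair laws, so it cancels in (1). This proves (3) and (4). ∎

## C Proofs of the corollaries

**Explicit forms.** Let $L\to\infty$ and $q_\eta=1+t|\eta|/\sqrt D$. On the event $\eta^2\le\sqrt D$, Lemma A.1(c) applies uniformly to $s=\eta^2/D$. The complementary event contributes a fraction $O(\langle\eta^2\mathbf 1_{\eta^2>\sqrt D}\rangle)=o(1)$ of each average. This follows from (6) for the exact expressions and directly for their approximations. Therefore
$$M_f\simeq\frac{\langle\eta^2/q_\eta^2\rangle+Z^2\Big[\frac{6\pi t}N\langle\eta^2/q_\eta\rangle+\frac\nu{2D}\Big]}{t^{-2}+Z^2\Big[\frac bN+\frac\nu{2D}\Big]}.\tag{13}$$
For binary inputs, $|\eta|$ equals $0$ or $2$ with equal probability, which gives (5).

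For any $L\ll\sqrt N$, bounded or not, the terms in $B_L$ in (3) are negligible by Lemma A.1(b). If also $L\ll\sqrt D$, so are the terms in $\nu$, and $D\langle A_L(\eta^2/D)\rangle\to2$. Thus
$$M_f\simeq2/A_L(2)\qquad\text{for }L\ll\sqrt{\min(N,D)}.\tag{14}$$

Below we write $P=6\pi tq/N$ and $Q=bt^2/N$. As $L\to\infty$,
$$\frac PQ=\frac{6\pi}b\Big(\frac1t+\frac2{\sqrt D}\Big)\to0.$$

**Proof of Corollary 4.2.** Part 1 follows from (14) and Lemma A.1(c). In part 3 we have $P,Q\to\infty$ and $t\gg\sqrt D$, so (5) gives $M_f\simeq12\pi t/(bq)\sim6\pi\sqrt D/b$.

For part 2, bounded depths are covered by (14), so by passing to subsequences we may assume $L\to\infty$. The right side of (5) is the sum of
$$J(t,Z^2)=\frac D2\Big(1+\frac{\sqrt D}{2t}\Big)^{-2}\Big(1+\frac{bt^2Z^2}N\Big)^{-1}$$
and a nonnegative term that is at most $6\pi\sqrt D/b=o(M_*)$.

For $X,X'>0$, Hölder's inequality gives $(1+X)^2(1+X')\ge(1+(X^2X')^{1/3})^3$, with equality when $X=X'$. Hence $J(t,\zeta)\le M_*$, with equality at $3\pi t=L_*$.

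On the event $Z^2\ge\zeta/(1+\delta)$ we have $J(t,Z^2)\le(1+\delta)J(t,\zeta)$. On the event $Z^2\le(1+\delta)\zeta$ we have $J(t,Z^2)\ge J(t,\zeta)/(1+\delta)$. For fixed $\delta>0$, both events have probability strictly above $\frac12$. Letting $\delta\to0$ proves the claims on the median. ∎

**Proof of Corollary 4.3.** If $L\ll\sqrt N$, the terms in $Z$ in (3) are negligible, since $\nu=0$. If $L\gg\sqrt ND^{1/4}$, then $P,Q\to\infty$ and $Z$ cancels in (5).

Suppose $c\sqrt N\le L\le C\sqrt ND^{1/4}$. Then (2) forces $L=o(N)$, so
$$P=\frac{12\pi t^2}{N\sqrt D}+o(1)$$
is bounded, while $Q$ is bounded away from zero. Along a subsequence, either $Q\to Q_\infty\in(0,\infty)$ and $P\to0$, or $Q\to\infty$ and $P\to P_\infty<\infty$. After deterministic rescaling, $M_f$ converges in law to $(1+Q_\infty Z^2)^{-1}$ or to $Z^{-2}+P_\infty$, respectively. Neither limit is constant.

If $\sqrt N\ll L\ll\sqrt ND^{1/4}$, then $Q\to\infty$ and $P\to0$, which gives the stated formula. ∎

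**Proof of Corollary 4.4.** The first case is (14), and the second follows by substitution in (13). If $t\gg\sqrt D$, dominated convergence gives
$$\langle\eta^2/q_\eta^2\rangle\sim\mathbb P(\eta\neq0)\,\frac D{t^2},\qquad t\,\langle\eta^2/q_\eta\rangle\sim\langle|\eta|\rangle\sqrt D.$$
The three terms in the numerator of (13) then have orders $N/t^2$, $N^{-1/2}$ and $O(1/N)$. The denominator is $\simeq b_\nu Z^2/N$. Comparing the first two terms gives the last two cases. ∎

**Proof of Corollary 4.5.** Let $\beta(\rho)=1-B_\infty(2-2\rho)/b$. By (4) and Lemma A.1, for each $\rho\in[0,1)$,
$$\sum_kc_k\rho^k-\frac{QZ^2}{1+QZ^2}\,\beta(\rho)\to0\quad\text{in probability}.\tag{15}$$
Taking $D=L=N$ and expectations shows that $\beta$ is a pointwise limit of generating functions of subprobability distributions. It is therefore one itself. By Lemma A.1(c),
$$1-\beta(\rho)\sim\frac{6\pi\sqrt2}b\sqrt{1-\rho}\qquad(\rho\to1),$$
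so its total mass is $1$.

The tails $\sum_{j>k}\beta_j$ are monotone and have generating function $(1-\beta(\rho))/(1-\rho)$. Karamata's Tauberian theorem [20] states that a nonnegative monotone sequence whose generating function is asymptotic to $C(1-\rho)^{-1/2}$ is itself asymptotic to $C/\sqrt{\pi k}$. This gives the tail estimate.

Finally, the left side of (15) is a power series with coefficients in $[-1,1]$. If its coefficients below order $k$ tend to zero in probability, then its $k$-th coefficient is at most $\rho/(1-\rho)+o_{\mathbb P}(1)$ in absolute value, for every $\rho\in(0,1)$. Letting $\rho\to0$ and using induction on $k$ completes the proof. ∎
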